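# On Placing Ring-All-Reduce Jobs without Migration: Square-Root Bounds on Spare Servers under a Known Timetable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring-all-reduce (RAR) training job that is split across servers competes for bandwidth with the other split jobs on those servers. A fixed set of jobs can always be arranged with at most two split jobs per server, and migration can restore such an arrangement as jobs come and go. We ask how many spare servers it takes to do without migration. Suppose that the timetable of the jobs is known in advance and that its demand never exceeds the capacity of $S$ servers. We prove three results. i) With $O(\sqrt{S\log S})$ spare servers, there is a placement with at most two split jobs per server at all times, in which no job is moved or delayed. Job sizes and durations are arbitrary. ii) If servers have at least $2k^2$ GPUs, then allowing $k\ge2$ split jobs per server can still require more than $\sqrt S/(12k)-1$ spares. iii) The first result is existential, but for $n$ jobs a polynomial-time algorithm needs only $O(\sqrt S\log(Sn))$ spares. When durations are within a constant factor of one another, $O(\sqrt S)$ spares suffice in polynomial time. The main tool is a theorem that turns any family of weighted intervals into a few last-in-first-out families by lengthening the intervals, at a small cost in load.

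## 1 Introduction

**Background and Motivation:** Yu, Ji, Rajan and Liu [1] study RAR jobs under gang scheduling without preemption or migration. In their model, the bandwidth of a job is determined by the largest number of split jobs on a server that it uses. We call the maximum of this number over all servers and times the *contention*.

Start times and placements are optimized together in [1]. Often, however, start times are dictated by reservations, priorities or dependencies, and the policy that sets them checks only that enough GPUs are available in total. This raises the following question.

> *How many spare servers guarantee that every such timetable can be executed exactly as planned, without migration and with constant contention?*

**Technical Challenges:** First, departures leave small holes throughout the cluster. Filling the holes raises contention, while ignoring them wastes a constant fraction of the GPUs. Second, the natural remedy is to group jobs with similar start and end times, but durations may span arbitrarily many scales, and the losses from different scales can add up. Third, the loss must be small in every time-slot, so a bound on its average is not enough.

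**Our Contributions:** Let $r_k(S,B)$ be the worst-case number of spares needed for contention at most $k$, when each server has $B$ GPUs and the known timetable never demands more than $SB$ GPUs. Logarithms are to base two.

- For all $k\ge2$, $S$ and $B$, we prove that $r_k(S,B)\le\lceil36\sqrt{S\log(Sk)/k}\,\rceil$. The bound extends to servers of unequal sizes. Its proof uses Brouwer's fixed-point theorem.
- For $k\ge2$ and $B\ge2k^2$, we prove that $r_k(S,B)>\sqrt S/(12k)-1$. This covers contention two on eight-GPU servers. For fixed $k$, the two bounds differ by a factor of $O(\sqrt{\log S})$.
- We give polynomial-time placements that use $O(1+\sqrt{S/k}\,\log(Skn))$ spares for $n$ jobs, or $O(1+\sqrt{\rho S/k})$ spares when durations differ by a factor of at most $\rho$. For fixed $k\ge 2$, fixed $\rho\ge4$ and $B\ge2k^2$, the answer is therefore exactly $\Theta(\sqrt S)$.
- We show that linearly many spares are needed for contention one (if $B\ge2$), and by deterministic online placement for any fixed $k$ (if $B\ge2k$).

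Section 2 discusses earlier work and Section 3 gives background. Section 4 states the problem. Section 5 presents the lower bounds and the algorithm, Section 6 proves the upper bounds, and Section 7 concludes.

## 2 Related Work

Yu et al. [1] give a makespan guarantee whose ratio grows with the largest job size and with the worst slowdown between two schedules. They do not ask how small contention can be kept. The closest work to ours is MonkeyTree [2], which studies the same quantity for racks. It proves that contention two is attainable, and best possible, for a fixed set of jobs, and it maintains low contention by migrating jobs. We obtain the same value over a whole known timetable without any migration. Bin packing with splittable items and few parts per bin [3] is a related static problem.

In offline *dynamic storage allocation*, each job must receive one contiguous range of addresses. Such an allocation has contention two. Buchsbaum et al. [4] show that space $L+O(L^{6/7}G_{\max}^{1/7})$ suffices for peak load $L$ and largest size $G_{\max}$. This gives $O(S^{6/7})$ spares when every job has $O(B)$ GPUs, and it is the best bound for our question that we know to follow from published work. We reach the exponent $1/2$ and drop the size restriction. Our allocations are not contiguous, so they do not improve the contiguous bound itself. Bender et al. [5] determine the competitive ratios of *online* memory allocation when requests may be fragmented.

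We borrow several ideas. Grouping jobs with nearby endpoints is central to [4]. Storing objects of related lifetimes in a list of pages is standard in region-based memory management [6]. Partitioning intervals into laminar families is the problem of coloring circle graphs [7], although there the intervals cannot be lengthened. We also use the one-third trick for shifted dyadic grids (see [8]) and the standard fixed-point argument for variational inequalities [9]. To our knowledge, using that argument to rescale time, and the resulting Theorem 6, are new.

## 3 RAR Contention and Wrap-Around Placement: A Primer

The workers of an RAR job pass gradients around a ring. A job inside one server uses no inter-server link. A split job whose ring is ordered server by server enters and leaves each of its servers once. The number of flows on a server's link is thus the number of split jobs that it hosts.

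For a fixed set of jobs, list the GPUs server by server and give each job a consecutive range, as in McNaughton's wrap-around rule [10]. Only the jobs holding the first or last GPU of a server can extend beyond it, so the contention is at most two [2].

## 4 System Model and Problem Formulation

### 4.1 System Model

**1) Scheduling Model:** Server $s$ has $O_s\le B$ GPUs, and $N=\sum_sO_s$. A *timetable* consists of a finite nonempty job set $\mathcal J$, where job $j$ needs an integer number $G_j\ge1$ of GPUs during the slots $I_j=\{a_j,\dots,b_j\}\subseteq\{1,\dots,T\}$. The *load* and the *peak load* are
$$\Lambda_t=\sum_{j:\,t\in I_j}G_j,\qquad L=\max_t\Lambda_t .$$
A *placement* is a family of nonnegative integers $y_{js}$ with
$$\sum_sy_{js}=G_j\quad\forall j,\qquad\sum_{j:\,t\in I_j}y_{js}\le O_s\quad\forall s,t .$$
Since $y_{js}$ does not depend on $t$, there is no migration.

**2) Communication Contention Modeling:** Job $j$ is *split on* $s$ if $0<y_{js}<G_j$. The *contention* of a placement is
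$$\max_{s,t}\ \bigl|\{j:\ t\in I_j,\ 0<y_{js}<G_j\}\bigr| .$$
This equals $\max_{j,t}p_j[t]$ in the notation of [1, Eq. (6)].

### 4.2 Problem Statement

For positive integers $k,S,B$, let $r_k(S,B)$ be the least integer $r\ge0$ such that every timetable with $L\le SB$ has a placement of contention at most $k$ on $S+r$ servers with $B$ GPUs each. Our goal is to determine how $r_k(S,B)$ grows with $S$.

## 5 Solution Approach

**1) Basic Idea:** If jobs end in the reverse of their starting order, a wrap-around layout grows and shrinks like a stack and never develops holes. A stack can acquire and release whole servers, so it wastes less than one server. In general the number of stacks needed is large: no two of the intervals $\{j,\dots,j+n-1\}$, $1\le j\le n$, can share one. We therefore reserve each job's GPUs for somewhat longer than it runs. We will see that about $S/q$ servers of extra reservations reduce the number of stacks to $O(q\log q)$, and we then balance the two losses.

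**2) Limits of Any Placement:** We first show that a loss of order $\sqrt S$ is unavoidable, whether or not stacks are used.

**Theorem 1 (Lower Bound).** *If $k\ge2$ and $B\ge2k^2$, then $r_k(S,B)>\sqrt S/(12k)-1$. This holds even for timetables in which every job has $1$ or $B$ GPUs and all durations are within a factor of four.*

*Proof.* Let $c=\lfloor B/(2k^2)\rfloor$ and $m=\lfloor\sqrt{SB/c}\rfloor$. Then $B/(4k^2)\le c\le B/8$ and $1\le m\le2k\sqrt S$. Moreover,
$$SB\ \ge\ cm^2\ >\ SB-c(2m+1)\ \ge\ SB-\tfrac38mB. \tag{1}$$

Number the slots $0,\dots,2m$. For each $(a,b)\in\{1,\dots,m\}^2$, create $c$ single-GPU jobs of *type* $(a,b)$, active in slots $a,\dots,m+b-1$. Let $\gamma_t$ be the number of these *small* jobs active in slot $t$, and put $\beta_t=\lfloor S-\gamma_t/B\rfloor\ge0$. For each $i\in\{1,\dots,S\}$ and each maximal run of slots on which $\beta_t\ge i$, create a *large* job with $B$ GPUs that is active on that run.

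Exactly $\beta_t$ large jobs are active in slot $t$, so $SB-B<\Lambda_t\le SB$. The sequence $\beta_t$ is nonincreasing up to slot $m$ and nondecreasing afterwards. Hence a large job that is active in some slot $t\le m$ is active in slot $0$, and one that is active in some slot $t\ge m$ is active in slot $2m$.

Consider a placement of contention at most $k$ on $S+r$ servers. In every slot, fewer than $(r+1)B$ GPUs are idle. A server hosts at most $k$ large jobs at a time, since either all of them are split or one of them fills the server. For each server $s$, define
$$A_s=\{a\in\{1,\dots,m\}:\text{a large job on $s$ has last slot }a-1\},$$
$$Z_s=\{b\in\{1,\dots,m\}:\text{a large job on $s$ has first slot }m+b\}.$$
Looking at slots $0$ and $2m$ gives $|A_s|,|Z_s|\le k$. A small job of type $(a,b)$ on server $s$ falls into at least one of three cases.

- *$a\in A_s$ and $b\in Z_s$.* Each server has at most $ck^2\le B/2$ such jobs.
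- *$a\notin A_s$.* No job on $s$ has last slot $a-1$. So the jobs starting on $s$ in slot $a$ number at most the idle GPUs of $s$ in slot $a-1$. Summing over $s$ and $a$ gives at most $m(r+1)B$ such jobs.
- *$b\notin Z_s$.* No job starts on $s$ in slot $m+b$, so each such job leaves a GPU idle in that slot. Again there are at most $m(r+1)B$ such jobs in total.

There are $cm^2$ small jobs, so (1) yields
$$S-\tfrac38m<\tfrac12(S+r)+2m(r+1).$$
Since $r/2+3m/8\le m(r+1)$, we get $S/2<3m(r+1)$. Thus $r+1>S/(6m)\ge\sqrt S/(12k)$.

Finally, replace each of the slots $0$, $m$ and $2m$ by $2m$ copies of itself. This changes neither the set of placements nor their contention. Every job contains one of these three slots, so all durations now lie in $[2m,8m]$. ∎

Next we explain why we take $k\ge2$ and a known timetable. An *online rule* places each job when it starts, knowing neither its end time nor the later jobs.

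**Proposition 2.** *(a) $r_1(S,B)\ge2\lfloor SB/(B+1)\rfloor-S$.*

*(b) Let $B\ge2k$. If a deterministic online rule achieves contention at most $k$ on $S+r$ servers of size $B$ for all timetables with $L\le SB$, then $r>S/(6k+3)-1$.*

*Proof.* (a) Run $\lfloor SB/(B+1)\rfloor$ jobs of size $B+1$ at once. Each needs at least two servers, and no two may share a server.

(b) Let $x=\lfloor B/k\rfloor\ge2$, so that $x-1\ge(x+1)/3>B/(3k)$. Start $SB$ single-GPU jobs, and then take one step per slot. If the load is at most $SB-x$, start a job of size $x$ that lasts to the end. Otherwise, end a single-GPU job on a server with at most $x-2$ idle GPUs, and stop if there is no such job.

The process stops with load above $SB-x$, so fewer than $(r+1)B$ GPUs are idle. We bound the three parts of this final load.

- A server that still hosts a single-GPU job has at least $x-1$ idle GPUs. There are at most $3k(r+1)$ such servers, so these jobs occupy at most $3k(r+1)B$ GPUs.
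- No departure raises a server's idle count above $x-1$. So a server can receive an unsplit job of size $x$ only before its first departure. These jobs therefore fit in the $rB$ GPUs that were idle after the first slot.
- Each split job is counted on at least two servers. So there are at most $k(S+r)/2$ of them, and they occupy at most $(S+r)B/2$ GPUs.

Hence $S-1<3k(r+1)+r+(S+r)/2$, which gives $S<(6k+3)(r+1)$. ∎

**3) Problem Reformulation:** A *stack cover* of a timetable consists of *padded intervals* of slots $\hat I_j$, with $I_j\subseteq\hat I_j\subseteq\{1,\dots,T\}$, and a partition of $\mathcal J$ into *stacks*. Within a stack, any two padded intervals must be disjoint or nested, that is, the stack is laminar. We write
$$\hat\Lambda_t=\sum_{j:\,t\in\hat I_j}G_j,$$
and let $Q_t$ be the number of stacks that contain a job with $t\in\hat I_j$. We seek a cover in which both $\hat\Lambda_t-\Lambda_t$ and $Q_t$ are small.

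Padding every job by a small fraction of its duration does not work: if one full wave of jobs directly follows another, the load doubles. We instead measure duration with a *clock*, which is a vector $\mu\in\mathbb R_{>0}^T$ of artificial slot lengths. Slot $t$ corresponds to the real interval
$$X_t=[\mu_1+\dots+\mu_{t-1},\ \mu_1+\dots+\mu_t).$$
Job $j$ corresponds to $X(j)=\bigcup_{t\in I_j}X_t$, which has length $\lambda_j=\sum_{t\in I_j}\mu_t$. For $t\notin I_j$, the distance from $X(j)$ to the far end of $X_t$ is
$$d_{jt}=\sum_{u=b_j+1}^{t}\mu_u\quad\text{if }t>b_j,\qquad d_{jt}=\sum_{u=t}^{a_j-1}\mu_u\quad\text{if }t<a_j .$$
For $\varepsilon>0$, the *fringe load* of slot $t$ is
$$E_t(\mu,\varepsilon)=\sum_{j:\ t\notin I_j,\ d_{jt}\le\varepsilon\lambda_j}G_j .$$

**4) Algorithm Description:** Algorithm 1 turns a stack cover into a placement. Put $H=\lceil B/\lfloor k/2\rfloor\rceil$. For $k\ge2$ we have $H-1\le3B/k$.

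> **Algorithm 1: Stack Paging.** *Input:* a stack cover and $k\ge2$.
>
> 1. Divide each server into at most $\lfloor k/2\rfloor$ *pages* of at most $H$ GPUs, and order the GPUs within each page. Initially all pages are free.
> 2. Give each stack an empty list of pages. The concatenation of the pages in this list is the stack's *tape*.
> 3. For $t=1,\dots,T$:
>    - Release the GPUs of the jobs whose padded intervals ended in slot $t-1$. Remove all empty pages from their lists and mark them free.
>    - Take the jobs whose padded intervals begin in slot $t$, longest padded interval first. Give each job $j$ the first $G_j$ unused GPUs on its stack's tape, appending a free page whenever the tape runs out.
> 4. Let $y_{js}$ be the number of GPUs of server $s$ given to job $j$.

Algorithm 2 turns a clock into a stack cover. It uses two grids. For $\sigma\in\{0,1\}$ and $m\in\mathbb Z$, let
$$P^\sigma_m=\{2^m(z+(-1)^m\sigma/3):z\in\mathbb Z\}.$$
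The *level-$m$ cells* of grid $\sigma$ are the half-open intervals $[x,x+2^m)$ with $x\in P^\sigma_m$. The identity
$$2^{m+1}\bigl(z+(-1)^{m+1}\sigma/3\bigr)=2^m\bigl(2z-(-1)^m\sigma+(-1)^m\sigma/3\bigr)$$
shows that $P^\sigma_{m+1}\subseteq P^\sigma_m$. So each cell is the union of two cells of the next lower level. Also, any point of $P^0_m$ is at distance at least $2^m/3$ from any point of $P^1_m$. An interval shorter than $2^m/3$ therefore avoids one of these two sets, and so it lies in a level-$m$ cell of one of the grids.

> **Algorithm 2: Grid Cover.** *Input:* a clock $\mu$ and $q=2^h$, where $h\ge1$ is an integer. For each job $j$:
>
> 1. Choose the integer $m_j$ with $3\lambda_j<2^{m_j}\le6\lambda_j$. Choose a grid $\sigma_j$ that has a level-$m_j$ cell $K_j\supseteq X(j)$.
> 2. Number the $q$ cells of level $m_j-h$ of this grid inside $K_j$ from left to right. Let $Y_j$ be the union of those that meet $X(j)$, and let $i_j$ be the number of the first one.
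> 3. Set $\hat I_j=\{t:X_t\subseteq Y_j\}$, and put $j$ in the stack labeled $(\sigma_j,\ m_j\bmod h,\ i_j)$.

## 6 Performance Analysis

The analysis has three steps:

1. Lemma 3 bounds the number of GPUs that Algorithm 1 needs.
2. Lemma 4 shows that Algorithm 2 produces few stacks and adds at most the fringe load.
3. Lemma 5 finds a clock whose fringe load is small in every slot.

Together they give Theorems 6 and 7. We then turn to running time.

**Lemma 3 (Paging).** *Let $k\ge2$. If a stack cover satisfies $\hat\Lambda_t+(3B/k)Q_t\le N$ for all $t$, then Algorithm 1 returns a placement of contention at most $k$.*

*Proof.* Each stack maintains the following invariant. Its current jobs occupy consecutive ranges that together form a prefix of the tape, and the padded interval of each job contains those of all later jobs on the tape.

By the invariant, the jobs that expire form a suffix of the current jobs, so releasing them preserves it. Now suppose that $j$ is added in slot $t$ while $j'$ is on the same tape. Both padded intervals contain $t$, so they are nested. Either $\hat I_{j'}$ began earlier, or it began in slot $t$ and is at least as long as $\hat I_j$. In both cases $\hat I_j\subseteq\hat I_{j'}$, as required.

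Thus only the last page of a tape has unused GPUs, and it has at most $H-1$ of them. Suppose that a page is needed in slot $t$ and none is free. Then all $N$ GPUs lie on tapes. Fewer than $\hat\Lambda_t$ of them are assigned, and at most $(H-1)Q_t\le(3B/k)Q_t$ are unused. This contradicts the hypothesis. Hence each job holds a fixed set of $G_j$ GPUs throughout $\hat I_j\supseteq I_j$.

A split job uses more than one page. Its range on the tape is consecutive, so it holds the first or last GPU of every page that it uses. At any time, a page therefore hosts at most two split jobs, and a server hosts at most $2\lfloor k/2\rfloor\le k$. ∎

**Lemma 4 (Rounding).** *For every clock $\mu$, Algorithm 2 returns a stack cover with at most $2q\log q$ stacks, and $\hat\Lambda_t\le\Lambda_t+E_t(\mu,6/q)$ for all $t$.*

*Proof.* There are $2hq=2q\log q$ labels. Each $Y_j$ is an interval containing $X(j)$, so $\hat I_j$ is an interval of slots containing $I_j$.

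Let $j$ and $j'$ have the same label, with $m_j\le m_{j'}$. If $m_j=m_{j'}$, then $K_j$ and $K_{j'}$ are disjoint or equal. If they are equal, then $Y_j$ and $Y_{j'}$ have the same left endpoint and are nested. If $m_j<m_{j'}$, then $m_j\le m_{j'}-h$. In that case $Y_{j'}$ is a union of level-$m_j$ cells of grid $\sigma_j$, so it either contains $K_j$ or is disjoint from it. In all cases $Y_j$ and $Y_{j'}$ are disjoint or nested, and hence so are $\hat I_j$ and $\hat I_{j'}$.

Finally, $Y_j$ extends $X(j)$ by at most $2^{m_j-h}\le6\lambda_j/q$ on each side. So $t\in\hat I_j\setminus I_j$ implies $d_{jt}\le6\lambda_j/q$, and $j$ is counted in $E_t(\mu,6/q)$. ∎

Under any clock, the fringe load is small on average, provided that the average is weighted by that same clock. The next lemma converts this into a bound for every slot. It selects a clock that puts almost all of its weight on its own worst slots.

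**Lemma 5 (Balanced Clock).** *For every timetable and every $\varepsilon>0$, there is a clock $\mu$ with $E_t(\mu,\varepsilon)\le3\varepsilon\Lambda_t$ for all $t$.*

*Proof.* Let $\psi(z)=\min\{1,\max\{0,2-z\}\}$ for $z\ge0$. This function is continuous and nonincreasing, equals $1$ on $[0,1]$, and has integral $3/2$. Define
$$F_t(\mu)=\sum_{j:\,t\notin I_j}G_j\,\psi\!\left(\frac{d_{jt}}{\varepsilon\lambda_j}\right)-3\varepsilon\Lambda_t .$$
The map $F=(F_1,\dots,F_T)$ is continuous on the set of clocks, and
$$F_t(\mu)\ \ge\ E_t(\mu,\varepsilon)-3\varepsilon\Lambda_t\ \ge\ -3\varepsilon L. \tag{2}$$

Fix a job $j$. The intervals $(d_{jt}-\mu_t,\,d_{jt}]$ for $t>b_j$ are disjoint subsets of $(0,\infty)$. Since $\psi$ is nonincreasing,
$$\sum_{t>b_j}\mu_t\,\psi\!\left(\frac{d_{jt}}{\varepsilon\lambda_j}\right)\le\int_0^\infty\psi\!\left(\frac{x}{\varepsilon\lambda_j}\right)dx=\tfrac32\varepsilon\lambda_j .$$
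The same bound holds for the sum over $t<a_j$. Because $\sum_jG_j\lambda_j=\sum_t\mu_t\Lambda_t$, every clock satisfies
$$\langle F(\mu),\mu\rangle\le0. \tag{3}$$

Choose $M>0$ so large that none of the intervals $(3\varepsilon\Lambda_t,\ 3\varepsilon\Lambda_t+3\varepsilon LT/M]$ contains an integer. Let
$$\Delta=\Bigl\{\mu:\ \mu_t\ge1\ \ \forall t,\quad\sum_t\mu_t=T+M\Bigr\},$$
and let $\Pi$ be the Euclidean projection onto this compact convex set. By Brouwer's theorem, the continuous map $\mu\mapsto\Pi(\mu+F(\mu))$ from $\Delta$ to itself has a fixed point $\mu^*$.

The projection satisfies $\langle z-\Pi(z),\nu-\Pi(z)\rangle\le0$ for all $z$ and all $\nu\in\Delta$. Taking $z=\mu^*+F(\mu^*)$ and using (3), we obtain
$$\langle F(\mu^*),\nu\rangle\le\langle F(\mu^*),\mu^*\rangle\le0\qquad\forall\nu\in\Delta .$$
Now take $\nu=\mathbf 1+Me_t$, where $e_t$ is the $t$-th unit vector. By (2),
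$$M\bigl(E_t(\mu^*,\varepsilon)-3\varepsilon\Lambda_t\bigr)\le MF_t(\mu^*)\le-\sum_uF_u(\mu^*)\le3\varepsilon LT .$$
Since $E_t(\mu^*,\varepsilon)$ is an integer, the choice of $M$ gives $E_t(\mu^*,\varepsilon)\le3\varepsilon\Lambda_t$. ∎

Lemmas 4 and 5 with $\varepsilon=6/q$ prove the following statement, which concerns weighted intervals alone.

**Theorem 6 (Stack Cover).** *For every power of two $q\ge2$, every timetable has a stack cover with at most $2q\log q$ stacks such that $\hat\Lambda_t\le(1+18/q)\Lambda_t$ for all $t$.*

Neither bound depends on the number of jobs, their sizes or their durations. Our main result follows.

**Theorem 7 (Spare Servers).** *Let $k\ge2$ and $S\ge1$. Suppose that every server has at most $B$ GPUs, and that $N\ge(S+r)B$ with*
$$r\ge36\sqrt{S\log(Sk)/k}.$$
*Then every timetable with $L\le SB$ has a placement of contention at most $k$. In particular, $r_k(S,B)\le\lceil36\sqrt{S\log(Sk)/k}\,\rceil$.*

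*Proof.* Let $z=\sqrt{Sk/\log(Sk)}>1$, and let $q\ge2$ be the power of two in $[z,2z)$. Since $\log(Sk)\ge1$, we have $\log q\le1+\frac12\log(Sk)\le\frac32\log(Sk)$. The cover from Theorem 6 satisfies
$$\hat\Lambda_t+\frac{3B}{k}Q_t\le B\Bigl(S+\frac{18S}{q}+\frac{6q\log q}{k}\Bigr).$$
Each of the last two terms in the parentheses is at most $18\sqrt{S\log(Sk)/k}$. So the right-hand side is at most $N$, and Lemma 3 applies. ∎

**Remark 1.** For $k=2$ and identical servers, pages are whole servers. Job $j$ then spans at most $\lceil G_j/B\rceil+1$ servers, one more than the minimum possible. In [1, Eq. (8)], the iteration time increases with $p_j[t]$ and with the number of servers used. One may therefore reserve for each job the time it needs at $p_j[t]=2$ on this many servers, and then choose start times by any policy that keeps the load within $SB$. With the spares of Theorem 7, the resulting timetable has a placement in which every job finishes within its reservation.

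**Remark 2.** Take $k=2$ and identical servers of size $B=\max_jG_j$, and read GPUs as memory cells. Each job then touches at most two pages. So offline storage allocation with at most two contiguous fragments per request needs only $L+O\bigl(\sqrt{LB\log(2L/B)}\bigr)$ cells.

We do not know how to compute the clock of Lemma 5 in polynomial time. At the cost of a logarithmic factor, a linear system can replace it.

**Lemma 8 (Explicit Clock).** *In time polynomial in $T$ and the input size, one can compute a clock $\mu$ with $E_t(\mu,\varepsilon)\le16\varepsilon L\log(4T)$ for all $t$ and all $\varepsilon>0$.*

*Proof.* We let each job lengthen the two slots next to it, by requiring
$$\mu_t=1+\frac1{4L}\sum_{j:\ t\in\{a_j-1,\ b_j+1\}}G_j\lambda_j,\qquad t=1,\dots,T. \tag{4}$$
Each $\lambda_j$ is linear in $\mu$, so (4) has the form $\mu=\mathbf1+A\mu$. The matrix $A$ is nonnegative, and its column $u$ sums to at most $2\Lambda_u/(4L)\le1/2$. Hence the unique solution is $\mu=\sum_{i\ge0}A^i\mathbf1$. It satisfies $\mu_t\ge1$ and $\sum_t\mu_t\le2T$, and Gaussian elimination computes it exactly. In particular, $1\le\lambda_j\le2T$ for all $j$.

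Fix a slot $t$ and an integer $i$. Let $\mathcal C$ be the set of jobs with $b_j<t$, $d_{jt}\le\varepsilon\lambda_j$ and $2^i\le\lambda_j<2^{i+1}$. If $\mathcal C$ is nonempty, let $j_0\in\mathcal C$ end first. For every $j\in\mathcal C$, the slot $b_j+1$ lies in $\{b_{j_0}+1,\dots,t\}$. So (4) gives
$$\frac{2^i}{4L}\sum_{j\in\mathcal C}G_j\le d_{j_0t}\le\varepsilon2^{i+1},$$
that is, $\sum_{j\in\mathcal C}G_j\le8\varepsilon L$. The jobs with $a_j>t$ are handled symmetrically. Summing over the two sides and the at most $\log(4T)$ relevant values of $i$ proves the lemma. ∎

**Theorem 9 (Polynomial Running Time).** *Let $k\ge2$, $S\ge1$ and $L\le SB$. Suppose that every server has at most $B$ GPUs and that $N\ge(S+r)B$. A placement of contention at most $k$ can be computed in time polynomial in $N$ and the input size in each of the following cases:*

*(a) $r\ge96\sqrt{S/k}\,\log(8Sk|\mathcal J|)$;*

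*(b) all durations lie in $[D,\rho D]$ for positive integers $D$ and $\rho$, and $r\ge11\sqrt{\rho S/k}$.*

*Proof.* Algorithm 1 needs to act only when a padded interval begins or ends, so it runs in polynomial time. It remains to compute a cover that satisfies the hypothesis of Lemma 3.

(a) Merge consecutive slots that have the same set of active jobs, and discard empty slots at both ends. This changes neither placements nor contention, and it ensures $T\le2|\mathcal J|$. Let $q\ge2$ be the power of two in $[\sqrt{Sk},2\sqrt{Sk})$, and run Algorithm 2 with the clock of Lemma 8. By Lemma 4,
$$\begin{aligned}\hat\Lambda_t+\frac{3B}{k}Q_t-SB&\le\frac{96SB\log(8|\mathcal J|)}{q}+\frac{6Bq\log q}{k}\\&\le B\sqrt{S/k}\,\bigl(96\log(8|\mathcal J|)+12+6\log(Sk)\bigr)\le rB .\end{aligned}$$

(b) Let $W=B\sqrt{\rho S/k}$. Scan the jobs from the latest start to the earliest, and close a group as soon as its total size reaches $W$. Only the final group may have size below $W$. Pad each job back to the earliest start in its group. The padded intervals of a group then have a common first slot, so each group is a stack.

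Fix $t$. At most one group contains both a job with $a_j\le t$ and a job with $a_j>t$, and only this group is padded over $t$. Its last-scanned job is not padded, and its other jobs have total size below $W$. Hence $\hat\Lambda_t\le SB+W$.

Jobs that start within $D$ consecutive slots are all active in the last of those slots. So the jobs that start in the window $\{t-\rho D+1,\dots,t\}$ have total size at most $\rho SB$. A group counted in $Q_t$ has a start at or before $t$ and a start at or after $t-\rho D+1$. Groups are consecutive in start order, so at most two such groups have a start outside the window. At most one further group has size below $W$. Thus
$$Q_t\le\rho SB/W+3=\sqrt{\rho Sk}+3 .$$
Since $\rho Sk\ge2$, we conclude that
$$\hat\Lambda_t+\frac{3B}{k}Q_t-SB\le4B\sqrt{\rho S/k}+\frac{9B}{k}\le11B\sqrt{\rho S/k}\le rB .$$
This completes the proof. ∎

## 7 Conclusion

When the timetable is known, a vanishing fraction of spare servers can replace migration as a way to control RAR contention. For every fixed $k\ge2$ and all $B\ge2k^2$, we proved that
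$$\Omega(\sqrt S)\le r_k(S,B)\le O(\sqrt{S\log S}).$$
If durations are also restricted to a fixed ratio $\rho\ge4$, the answer is $\Theta(\sqrt S)$ and is attained in polynomial time. These are worst-case results. We have not optimized the constants or run experiments.

Three questions remain open. The first is whether the factor $\sqrt{\log S}$ is needed for unrestricted durations. The second is the dependence on large $k$, where our bounds scale as $1/k$ and roughly $1/\sqrt k$. The third is whether the bound of Theorem 7 can be attained in polynomial time.
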